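# Manipulation-Robust Regression Discontinuity Designs: A Proof by Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishihara and Sawada show that, under one-sided manipulation, a continuous density of the running variable implies identification in a regression discontinuity design. We derive their theorem from a single inequality: the density cannot jump downward, even after each unit is weighted by $1+\varepsilon Y(d)$. If the unweighted density has no jump, the two signs of $\varepsilon$ force the mean potential outcome to have none. The argument covers unbounded outcomes and mixtures of manipulation types. We also state two regularity conditions that the original proof uses implicitly, and we show that neither can be dropped.

*Keywords:* regression discontinuity; one-sided manipulation; density test.

---

Researchers routinely defend a regression discontinuity (RD) design by testing whether the running variable has a continuous density at the cutoff. Identification, however, concerns the continuity of mean potential outcomes. Theorem 1 of Ishihara and Sawada (arXiv:2009.07551; hereafter IS) connects the two. If the score before manipulation is locally randomized and precise manipulation is one-sided, then a continuous density implies continuous means.

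In this study, we obtain that theorem from the *sign* of the density jump alone.

For example, suppose that a teacher moves some failing students above the passing mark. This removes students from just below the mark and adds students just above it, so the density can only jump upward. The same reasoning applies if we count students with unequal weights. Suppose that the unweighted density has no jump, and give slightly more weight to students with better potential outcomes. The weighted density cannot jump downward, so the students just above the mark are on average at least as good as those just below. Now give slightly more weight to students with worse potential outcomes. We obtain the opposite inequality, and the two means are equal.

Formally, the weight is $1+\varepsilon Y(d)$ for a small $\varepsilon$. Proposition 1 gives the sign of the weighted jump, and Theorem 1 follows by one division. The hypotheses are those of IS, including two regularity conditions that their proof uses without listing them. Section 4 shows that the statement is false if either is omitted.

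## 1. Related literature and our contributions

Hahn, Todd, and van der Klaauw (2001) base RD identification on continuous mean potential outcomes. Lee (2008) derives this continuity from local randomization, and McCrary (2008) proposes the density test. Our argument relates to two further lines of work.

The first studies when a continuous density is sufficient for identification. The model, the theorem, and the unweighted inequality $f_R(c_-)\le f_R(c_+)$ are due to IS. Their proof computes the density jump in three cases, shows that each of its components vanishes, and carries these conclusions over to the conditional means. The bounds of Gerard, Rokkanen, and Rothe (2020) also collapse to a point when the density is continuous. To reach that model, however, IS strengthen continuity of means to continuity of distributions and construct an auxiliary group indicator. Theorem 2.1 in the May 2022 draft of IS assumes that every harmful type creates a strictly positive jump, so it does not cover precise manipulation whose mass vanishes at the cutoff. Hait (2026, Proposition 2) proves an analogous result for maximum scores with one-directional feedback and bounded conditional means. Our proof uses none of these additional restrictions or constructions.

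The second line turns monotonicity into inequalities between outcome distributions. This device is familiar from instrumental variables (Balke and Pearl, 1997; Imbens and Rubin, 1997; Kitagawa, 2015) and fuzzy RD designs (Arai et al., 2022). The closest antecedent of Proposition 1 is inequality (2.5) in the May 2022 draft of IS. When the two potential outcomes are set equal, it says that the density weighted by $Y-y_L$ cannot jump downward, where $y_L$ is the lower bound of a bounded outcome. It is derived there for partial identification, by decomposing the means type by type. Our last step is the standard argument that a positive linear functional vanishing on constants vanishes on bounded functions. Our contribution is to prove the weighted inequality directly, without bounded outcomes, and to use it as the whole proof of the identification theorem.

## 2. Low-level conditions on manipulation

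Let $M\in\{0,1\}$ indicate manipulation, and let $R^*(1)$ and $R^*(0)$ be the scores with and without it. The observed score is $R=MR^*(1)+(1-M)R^*(0)$. Units with $R\ge c$ are treated, and $Y(1)$ and $Y(0)$ are the potential outcomes. For a function $h$, we write $h(c_-)$ and $h(c_+)$ for its left and right limits at $c$.

Fix $d\in\{0,1\}$. Each of four groups has a density and a mean:

| Group | Density | Mean |
|---|---|---|
| All units, observed score | $f(r)=f_R(r)$ | $\mu(r)=E[Y(d)\mid R=r]$ |
| All units, initial score | $f_*(r)=f_{R^*(0)}(r)$ | $\mu_*(r)=E[Y(d)\mid R^*(0)=r]$ |
| Manipulators | $f_1(r)=f_{R^*(1)\mid M=1}(r)P(M=1)$ | $\mu_1(r)=E[Y(d)\mid R^*(1)=r,M=1]$ |
| Non-manipulators | $f_0(r)=f_{R^*(0)\mid M=0}(r)P(M=0)$ | $\mu_0(r)=E[Y(d)\mid R^*(0)=r,M=0]$ |

If $P(M=m)=0$, we set $f_m=\mu_m=0$. The definitions give
$$
f=f_0+f_1,\qquad \mu f=\mu_0f_0+\mu_1f_1,\qquad f_0\le f_*. \tag{1}
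$$
We use the versions of $f$ and $\mu$ given by (1). Relations that hold almost everywhere pass to one-sided limits whenever those limits exist.

The average treatment effect at the cutoff is identified under the continuity condition
$$
\mu(c_-)=\mu(c_+)\quad\text{for } d\in\{0,1\}. \tag{2}
$$
We call a pair $(f_j,\mu_j)$ *balanced* if neither function jumps at $c$, for either $d$. IS call this property local randomization.

**Assumption 1 (Ex-ante randomization).** *The pair $(f_*,\mu_*)$ is balanced.*

**Assumption 2 (One-sided manipulation).** *Both of the following hold.*

*(a) The pair $(f_1,\mu_1)$ is balanced, or $P(R^*(1)\ge c\mid M=1)=1$.*

*(b) The pair $(f_0,\mu_0)$ is balanced, or $P(M=0\mid R^*(0)\ge c)=1$.*

Assumption 2 allows four combinations. Three are cases (i)–(iii) of Assumption 2 in IS. The fourth, in which both pairs are balanced, is the setting of their Proposition 1.

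**Assumption 3 (Regularity conditions).**

*(i) For $j\in\{0,1,*\}$, the functions $f_j$ and $\mu_j$ exist and have finite one-sided limits at $c$.*

*(ii) The limits $f(c_-)$ and $f(c_+)$ are positive.*

*(iii) If $(f_0,\mu_0)$ is not balanced, then for each $d$ there is a finite $\lambda$ such that*
$$
\mu_*f_*=\mu_0f_0+\lambda\,(f_*-f_0)\quad\text{at } c_-. \tag{3}
$$

Part (i) is among the stated conditions of IS, and parts (ii) and (iii) are the two implicit ones. Equation (3) is the law of total expectation at $c_-$, with $\lambda$ in the role of $E[Y(d)\mid R^*(0)=c_-,M=1]$.

## 3. Manipulation robustness by reweighting

For a real number $\varepsilon$, weighting each unit by $1+\varepsilon Y(d)$ turns the densities into
$$
g_j=(1+\varepsilon\mu_j)f_j\quad\text{for } j\in\{0,1,*\},\qquad g=g_0+g_1=(1+\varepsilon\mu)f.
$$
Only conditional means of the weight enter, so $Y(d)$ need not be bounded.

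**Proposition 1.** *Under Assumptions 1, 2, 3(i), and 3(iii), we have $g(c_-)\le g(c_+)$ for every $\varepsilon$ sufficiently close to zero, of either sign.*

*Proof.* We show that neither $g_1$ nor $g_0$ jumps downward. A balanced pair gives no jump at all.

If $(f_1,\mu_1)$ is not balanced, no manipulator lands below $c$. Hence, once $1+\varepsilon\mu_1(c_+)\ge0$,
$$
g_1(c_-)=0\le g_1(c_+).
$$
If $(f_0,\mu_0)$ is not balanced, no unit that starts above $c$ manipulates. Hence, once $1+\varepsilon\lambda\ge0$,
$$
g_0(c_-)\le g_*(c_-)=g_*(c_+)=g_0(c_+).
$$
Here the inequality holds because $g_*-g_0=(1+\varepsilon\lambda)(f_*-f_0)\ge0$ at $c_-$ by (3), and the middle equality is Assumption 1. ∎

**Theorem 1 (Ishihara and Sawada).** *Under Assumptions 1–3, $f(c_-)=f(c_+)$ implies the continuity condition (2).*

*Proof.* Dividing $g(c_-)\le g(c_+)$ by the common positive density gives $\varepsilon\mu(c_-)\le\varepsilon\mu(c_+)$. This holds for both signs of $\varepsilon$, so $\mu(c_-)=\mu(c_+)$. ∎

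The argument does not use the interpretation of $Y(d)$ as an outcome, so it also gives the balance-test corollary of IS.

**Corollary 1.** *If Assumptions 1–3 hold for a covariate $W$ in place of $Y(d)$, and $f(c_-)=f(c_+)$, then $E[W\mid R=r]$ has no jump at $c$.*

**Remark 1.** At $\varepsilon=0$, Proposition 1 is the inequality that IS reach in the first step of their proof. Their remaining steps show that the bunch and the notch vanish separately, convert these facts into statements about each group's mean, and recombine the means through Bayes's rule. Allowing $\varepsilon\ne0$ in the first step makes all of these later steps unnecessary. We also need no formula for the size of the jump. Because inequalities can be added, mixtures of types require only a sum (Appendix B).

## 4. Discussion of the regularity conditions

We now verify that Assumption 3 costs nothing relative to the original theorem. The proof above does not depend on this section.

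### 4.1. Conditions implicit in the original argument

IS use Assumption 3(ii) when they divide by $f(r)$ in their decomposition of $\mu(r)$ and let $r$ approach $c$.

Equation (3) can always be solved for $\lambda$ if $f_0(c_-)<f_*(c_-)$, and it is trivial if both limits are zero. The only remaining case is $f_0(c_-)=f_*(c_-)>0$. There, (3) amounts to the implication
$$
P(M=0\mid R^*(0)=c_-)=1\quad\Longrightarrow\quad \mu_0(c_-)=\mu_*(c_-). \tag{4}
$$
IS take exactly this step in their cases (i) and (iii). In their case (ii), the pair $(f_0,\mu_0)$ is balanced and Assumption 3(iii) imposes nothing.

The condition is mild. We have
$$
(\mu_*f_*-\mu_0f_0)(r)=E[Y(d)M\mid R^*(0)=r]\,f_*(r).
$$
By the Cauchy–Schwarz inequality, the right side tends to zero when $P(M=1\mid R^*(0)=r)$ does, provided that $E[Y(d)^2\mid R^*(0)=r]$ stays bounded. A locally bounded conditional second moment is therefore sufficient.

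Moreover, no weaker condition can replace Assumption 3(iii), because the conclusion of the theorem implies it.

**Proposition 2.** *Suppose that Assumptions 1, 2, 3(i), and 3(ii) hold and that $f(c_-)=f(c_+)$. Then (2) holds if and only if Assumption 3(iii) holds.*

Appendix A gives the proof. Thus, among designs that satisfy the stated hypotheses of IS and have positive density at the cutoff, Theorem 1 covers every design for which the conclusion is true.

### 4.2. Illustrations of failure without these conditions

Both examples have $c=0$. They satisfy all the conditions that IS list, including the existence of one-sided limits of $P(M=m\mid R^*(m)=r)$.

**Example 1 (Failure of Assumption 3(iii)).** Let $R^*(0)$ and $R^*(1)$ be uniform on $(-1,1)$, with $R^*(1)$ independent of $(R^*(0),M)$. Set
$$
P(M=1\mid R^*(0)=r)=|r|\,1\{r<0\},\qquad Y(0)=Y(1)=1\{R^*(0)<0\}-\frac{M}{|R^*(0)|}.
$$
Then $E|Y(d)|\le1$. On $(-1,1)$ we have $f_*=1/2$, $\mu_*=0$, $f_1=1/8$, and $\mu_1=-1$, and no unit above the cutoff manipulates. Assumptions 1 and 2 therefore hold. Furthermore, $f_0(0_\pm)=1/2$, $\mu_0(0_-)=1$, and $\mu_0(0_+)=0$. By (1),
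$$
f(0_-)=f(0_+)=\tfrac58,\qquad \mu(0_-)=\tfrac35\ne-\tfrac15=\mu(0_+).
$$
The share of units leaving from just below the cutoff tends to zero, but their contribution to the mean does not.

**Example 2 (Failure of Assumption 3(ii)).** Let $R^*(0)$ have density $|r|$ on $(-1,1)$, let $R^*(1)$ have density $2r$ on $(0,1)$, and let $P(M=1)=1/2$. Take the three variables to be independent and set $Y(d)=M$, so that $\mu_*=1/2$, $\mu_0=0$, and $\mu_1=1$. The pairs $(f_*,\mu_*)$ and $(f_0,\mu_0)$ are balanced, and every manipulator lands above the cutoff. We have $f(0_-)=f(0_+)=0$, yet $\mu(0_-)=0$ and $\mu(0_+)=2/3$.

## 5. Conclusion

One-sided manipulation fixes the sign of the density jump, and a small reweighting by the potential outcome preserves that sign. The weighted jump is affine in $\varepsilon$ and nonnegative near zero. If it vanishes at zero, its slope must vanish too, and this is the continuity condition.

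The result has the same limitations as the original theorem. It concerns exact continuity of the population density, which a finite-sample test cannot establish. It also gives no protection against two-sided manipulation, under which the jump can have either sign.

## Appendix A. Proof of Proposition 2

Sufficiency is Theorem 1. For necessity, assume (2). We may suppose that $(f_0,\mu_0)$ is not balanced and that $f_0(c_-)=f_*(c_-)$, since otherwise Assumption 3(iii) holds automatically.

By Assumption 2(b), $f_0=f_*$ and $\mu_0f_0=\mu_*f_*$ at $c_+$. Assumption 1 then shows that $f_0$ has no jump, so $f_1=f-f_0$ has none. It follows that $\mu_1f_1$ has no jump: by Assumption 2(a), either $(f_1,\mu_1)$ is balanced or $f_1(c_+)=f_1(c_-)=0$. By (1) and (2), $\mu_0f_0=\mu f-\mu_1f_1$ has no jump either. Therefore
$$
(\mu_0f_0)(c_-)=(\mu_0f_0)(c_+)=(\mu_*f_*)(c_+)=(\mu_*f_*)(c_-),
$$
and (3) holds with any $\lambda$. ∎

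## Appendix B. General case

Let $G$ be an unobserved type that takes finitely many values, each with positive probability. The four types in Theorem 2 of IS are the four combinations in Assumption 2. Their proof applies the argument for a single type conditionally on $G$, so it uses (4) within types.

**Theorem 2.** *Suppose that Assumptions 1, 2, 3(i), and 3(iii) hold conditionally on each value of $G$. If $f(c_-)=f(c_+)>0$, then (2) holds.*

*Proof.* Let $g^{(k)}$ be the weighted density conditional on $G=k$, so that $g=\sum_kP(G=k)\,g^{(k)}$. By Proposition 1, none of the finitely many $g^{(k)}$ jumps downward when $\varepsilon$ is close to zero. Hence $g(c_-)\le g(c_+)$. Dividing by the common density and using both signs of $\varepsilon$ gives (2). ∎

Individual types may have zero density at the cutoff, because we divide only by the density of the whole population.
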